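\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\theoremstyle{plain}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Condition}

\title{\bf On the Reach and Limits of Orthogonalization for Counterfactual Fairness through Attribute Recoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subtracting group means from the attributes gives counterfactually fair decisions when the sensitive groups differ by a shift. Whether they do depends on how the attributes are recorded. We ask how close the groups can be brought to a shift model by a recoding that loses no information and does not use the sensitive attribute. For two groups the shift model can always be reached. For three or more it generically cannot even be approached. Nevertheless, a recoding built from moment measures always reduces the remaining disparity, in total variation, to at most $\phi^2/2$, where $\phi^2$ is Pearson's mean square contingency between the sensitive and non-sensitive attributes. Without recoding it can be of order $\phi$. The bound depends on neither the dimension nor the number of groups, and the constant $1/2$ is optimal as soon as there are three groups. For smooth, positive, linearly independent densities in dimension at least two, smooth changes of coordinates do as well as arbitrary recodings.
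\end{abstract}

\section{Introduction}
A common way to keep a learned decision rule from inheriting discrimination is to adjust the data before training. Under counterfactual fairness (CF), the adjustment should leave a person's decision unaffected by a hypothetical change of the sensitive attribute $S$, including the change this would cause in the other attributes $A$ \citep{kusner}.

The simplest adjustment is orthogonalization, which subtracts from $A$ its group mean and underlies the method of \citet{wang}. \citet{chen} compare it with marginal distribution mapping, which matches quantiles across groups. They justify the first by a \textit{strong non-sensitive condition}, under which $S$ only shifts $A$, and the second by a \textit{weak} condition of monotonicity. They also note that the data do not identify the causal model, and they reparameterize its exogenous variables to make the weak condition easier to meet.

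The attributes can be reparameterized as well. Income may be stored in dollars or in logarithms, and a whole application may be stored as a learned embedding. Such choices do not change what is known about an applicant, but they change whether the strong condition holds. This raises our question: \textit{is the strong condition a restriction on the population, or only on the way the attributes were written down?}

Earlier work either fixes the coordinates or strengthens the adjustment. In fixed coordinates, equal group means are necessary and sufficient for hiding $S$ from linear predictors under convex losses \citep{belrose}, which gives no guarantee for other learners. Stronger guarantees come from a separate nonlinear map for each group \citep{johndrow,saillenfest,zhang}. In our question the nonlinear map is shared by all groups and only a shift may depend on $S$. In statistical terms, we ask how far a finite experiment is from a translation experiment. Such experiments were compared with each other by \citet{torgersen}. The closest results we know concern two distributions and come from differential privacy. \citet{awanvadhan} realize every nontrivial symmetric trade-off function by a shift of one noise distribution, and \citet{awandong} show that their canonical noise can be log-concave exactly when the trade-off function is infinitely divisible. We know of no bound for three or more distributions.

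\subsection{Contributions}
We show that orthogonalization after a suitable recoding leaves a disparity of at most $\phi^2/2$, for any number of groups and any downstream learner (Theorem \ref{thm:upper}). With three or more groups the constant $1/2$ cannot be improved, even with randomized recodings of any dimension and with arbitrary shifts in place of the means (Theorem \ref{thm:sharp}). These are the main results.

We also determine when the strong condition is a real restriction. For two groups it is not (Theorem \ref{thm:two}, an adaptation of the construction of \citealp{awanvadhan}). For three or more groups the best possible disparity is positive on an open dense set of populations (Theorem \ref{thm:rigid}), and also for almost every choice of five log-normal groups. Finally, we give conditions under which the optimum is approached by diffeomorphisms of the original attribute space (Theorem \ref{thm:smooth}).

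\section{Causal Model and Recoding}
Let $S\in\{0,\dots,K-1\}$ with $\pi_s=\p(S=s)>0$, and let $A\in\R^d$ have law $\mu_s$ in group $s$. Throughout, the $\mu_s$ have Lebesgue densities that are positive on the same set. We call $(\pi_s,\mu_s)_s$ a \textit{population} and write $\bar\mu=\sum_s\pi_s\mu_s$. As in \citet{chen}, a structural causal model (SCM) specifies $A=f_A(S,U_A)$ with $U_A$ independent of $S$. It is \textit{compatible} with the population if each counterfactual $A_s=f_A(s,U_A)$ has law $\mu_s$. The strong condition asks that $\partial f_A/\partial u$ not involve $s$. We use its integrated form $f_A(s,u)=v_s+f_0(u)$.

Our running example is the income model of \citet{chen}, with any number of groups.

\begin{example}\label{ex:income}
Income satisfies $\log A=\lambda_S+\sigma_SU_A$ with $U_A$ standard normal. Let $K=2$ and $\sigma_0\ne\sigma_1$, so that neither $A$ nor $\log A$ meets the strong condition. There are $c$ and $u_0$ with $\lambda_s=c+u_0\sigma_s$ for both $s$. Then
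\[
\big(\log|\log A-c|,\ \mathrm{sign}(\log A-c)\big)=(\log\sigma_S,0)+\big(\log|U_A+u_0|,\ \mathrm{sign}(U_A+u_0)\big).
\]
The left side is a one-to-one function of $A$ alone, and it meets the strong condition.
\end{example}

\begin{definition}[Recoding]
A recoding is a random vector $Z=\Phi(A,\xi)\in\R^D$, for any $D$, such that $A=\Psi(Z)$ almost surely. Here $\Phi,\Psi$ are Borel maps and $\xi$ is noise independent of $(S,A)$. The recoding is deterministic if $\Phi$ does not use $\xi$.
\end{definition}

Write $\nu_s$ for the law of $Z$ in group $s$ and $\bar\nu$ for its pooled law. Since $Z$ determines $A$ and is generated without $S$, likelihood ratios are preserved:
\begin{equation}\label{eq:lr}
\frac{d\nu_s}{d\bar\nu}=\frac{d\mu_s}{d\bar\mu}\circ\Psi,\qquad \frac{d\nu_s}{d\nu_0}=\frac{d\mu_s}{d\mu_0}\circ\Psi .
\end{equation}
Let $\|\cdot\|$ be the total variation norm and $\TV(P,Q)=\|P-Q\|/2$.

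\begin{definition}[Residual Disparity]
For shifts $v=(v_s)_s$, let $Q_s$ be the law of $Z-v_s$ in group $s$, and set
\[
\Delta(Z,v)=\inf_Q\sum_s\pi_s\TV(Q_s,Q),
\]
with $Q$ ranging over probability laws. Let $R$ be the infimum of $\Delta(Z,v)$ over all recodings and shifts. Let $R_O\ge R$ be the infimum over integrable recodings when the shifts are the group means $m_s=\E(Z|S=s)$.
\end{definition}

Thus $\Delta$ is the least fraction of the population whose processed attributes must be altered to make them independent of $S$. The number $R$ measures the failure of the strong condition, and $R_O$ that of orthogonalization. The analogous number for marginal distribution mapping is always zero: a Borel injection into $\R$ turns $A$ into a scalar with continuous conditional distribution functions, and quantile matching is then exact.

To relate $\Delta$ to CF, take a deterministic recoding and a learner $f:\R^D\to[0,1]$. The following is a population analogue of the CF-metric of \citet{chen}, computed with the counterfactuals of the SCM:
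\[
\mathrm{CF}_{sr}(f)=\E\big|f(\Phi(A_s)-v_s)-f(\Phi(A_r)-v_r)\big|.
\]

\begin{proposition}\label{prop:cf}
In every compatible SCM, $\sup_f\mathrm{CF}_{sr}(f)\ge\TV(Q_s,Q_r)$. For every $Q$ there is a compatible SCM in which $\sup_f\mathrm{CF}_{sr}(f)\le\TV(Q_s,Q)+\TV(Q_r,Q)$ for all $s,r$. Hence the infimum over compatible SCMs of $\sum_{s,r}\pi_s\pi_r\sup_f\mathrm{CF}_{sr}(f)$ lies between $\Delta$ and $2\Delta$.
\end{proposition}

\begin{proof}
The first claim follows from $\mathrm{CF}_{sr}(f)\ge|\int f\,dQ_s-\int f\,dQ_r|$. For the second, draw $U\sim Q$ and, given $U$, draw each $U_s\sim Q_s$ by a maximal coupling with $U$. Put $U_A=(U_s)_s$ and $f_A(s,U_A)=\Psi(U_s+v_s)$. This SCM is compatible, and $\Phi(A_s)-v_s=U_s$ almost surely. Averaging over $s,r$ gives the last claim.
\end{proof}

Our lower bounds therefore apply to every compatible causal model. Our upper bounds control demographic disparity in every such model. Their counterfactual reading uses the freedom to choose the SCM, as the reparameterization of \citet{chen} does.

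\section{Recoding, Obstructions, and Smoothing}
We measure the dependence between $S$ and $A$ through $h_s=d\mu_s/d\bar\mu-1$, which lies in $[-1,1/\pi_s]$. Set
\[
\chi_s^2=\int h_s^2\,d\bar\mu,\qquad H_s^2=\int\big(\sqrt{1+h_s}-1\big)^2d\bar\mu,\qquad \phi^2=\sum_s\pi_s\chi_s^2 .
\]
By \eqref{eq:lr}, no recoding changes these numbers.

\subsection{Fair Recoding Algorithm}
We first show that Example \ref{ex:income} is typical of two groups. The recursion in the proof is the one used by \citet{awanvadhan}.

\begin{theorem}\label{thm:two}
If $K=2$, there is an integrable deterministic recoding $Z\in\R$ such that $Z-m_S$ is independent of $S$.
\end{theorem}

\begin{proof}
If $\mu_0=\mu_1$, any bounded Borel injection will do. Otherwise let $L=d\mu_1/d\mu_0$ and choose $c\in(0,1)$ such that $\{L\le c\}$ and $\{L\ge1/c\}$ have positive mass. Let $\kappa$ be a Borel injection that sends
\[
\{L\le c\},\quad\{c<L\le1\},\quad\{1<L<1/c\},\quad\{L\ge1/c\}
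\]
into $(0,1),(1,2),(2,3),(3,4)$, respectively. Let $V$ be the probability integral transform of $\kappa(A)$ under $\mu_0$. It determines $A$ almost surely and is uniform in group $0$. In group $1$ it has a positive density, which is at most $1$ up to some point and at least $1$ afterwards. The density is at most $c$ near $0$ and at least $1/c$ near $1$. Its distribution function $G$ is therefore an increasing homeomorphism of $(0,1)$ with $G(u)<u$.

The iterates $G^n(1/2)$, $n\in\mathbb Z$, decrease from $1$ to $0$. Let $\alpha$ map $[G(1/2),1/2]$ increasingly and affinely onto $[-1,0]$, and extend it to a homeomorphism $(0,1)\to\R$ by $\alpha(G(u))=\alpha(u)-1$. Put $Z=\alpha(V)$. In group $1$ the variable $G(V)$ is uniform, so $Z-1=\alpha(G(V))$ has law $\nu_0$. Finally, $\nu_0(-\infty,-n]=G^n(1/2)$ and $\nu_0(n,\infty)=1-G^{-n}(1/2)$ decay geometrically, by the density bounds near the endpoints. So the means exist and $m_1-m_0=1$.
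\end{proof}

For more groups we use the moment measure theorem of \citet[Theorem 2]{cek}. It states that if a probability law on $\R^k$ has mean zero and is not supported in a proper subspace, then it is the law of $\nabla\psi(X)$, where $X$ has density $e^{-\psi}$ and $\psi:\R^k\to\R\cup\{\infty\}$ is convex. Moreover, $\psi$ is lower semicontinuous and its discontinuities have zero $(k-1)$-dimensional Hausdorff measure. Realizing a given law as a score is classical in one dimension \citep{hajek} and has been used for other purposes \citep{fathi,ercan}. We apply it to the likelihood ratios of the groups.

Since $\sum_s\pi_sh_s=0$, the $h_s$ span a subspace of $L^2(\bar\mu)$ of dimension $k\le K-1$. Let $b=(b_1,\dots,b_k)$ be a basis and write $h_s=v_s\cdot b$. Under $\bar\mu$ the vector $b(A)$ satisfies the hypotheses of the moment measure theorem. If $k=0$, the coordinate $X$ below is omitted.

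\begin{algorithm}[!htbp]
\caption{Moment Recoding}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Population, attribute value $a$, a Borel injection $\kappa:\R^d\to\R$
\STATE Find $\psi$ for the pooled law of $b(A)$, translated so that $\int xe^{-\psi(x)}dx=0$
\STATE Draw $X$ from the density $e^{-\psi}$ conditioned on $\nabla\psi(X)=b(a)$
\STATE Let $F$ be the pooled distribution function of $\kappa(A)$ given $b(A)=b(a)$
\STATE Independently draw $W$ uniformly from $[F(\kappa(a)-),F(\kappa(a))]$
\STATE {\bfseries Output:} $Z=(X,W)\in\R^{k+1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm \ref{alg} defines an integrable recoding. There is a log-concave law $Q$ such that, in every group $s$, the law $Q_s$ of $Z-m_s$ satisfies
\[
\TV(Q_s,Q)\le\min\{\chi_s^2/2,\ 4H_s^2\}.
\]
In particular $R_O\le\min\{\phi^2/2,\ 4I(S;A)\}$, where $I$ is mutual information in nats.
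\end{theorem}

\begin{proof}
First, $\psi$ is finite and Lipschitz on $\R^k$. Indeed, $b$ is bounded, so $\psi$ is Lipschitz on the interior of $\{\psi<\infty\}$. By lower semicontinuity it is finite, and hence discontinuous, at every boundary point of that set. A nonempty boundary would have positive $(k-1)$-dimensional measure, so the boundary is empty. The log-concave density $q=e^{-\psi}$ has exponential tails.

Next we find the group laws. Under $\bar\mu$ and given $b(A)$, the variable $W$ is uniform and $\kappa(A)=F^{-1}(W)$ almost surely, by the distributional transform \citep{ruschendorf}. Since $b(A)=\nabla\psi(X)$, the output determines $A$. Since $X$ and $W$ are independent given $b(A)$, they are independent under $\bar\mu$, and $X$ has density $q$. By \eqref{eq:lr}, in group $s$ they are still independent, $W$ is uniform, and $X$ has density
\[
(1+v_s\cdot\nabla\psi)\,q=q-v_s\cdot\nabla q .
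\]
Integration by parts gives $m_s=(v_s,1/2)$. Let $Q$ be the pooled law of $(X,W-1/2)$. Then
\begin{equation}\label{eq:taylor}
2\,\TV(Q_s,Q)=\int|q(x-v_s)-q(x)+v_s\cdot\nabla q(x)|\,dx .
\end{equation}

We may assume $v_s\ne0$, and we bound \eqref{eq:taylor} on each line parallel to $v_s$. Let $f(u)=q(x_0+uv_s)$. Then $f'=-hf$ almost everywhere, where $h$, the right derivative of $\psi(x_0+uv_s)$, is bounded and nondecreasing. Take $j=h$ or $j=\min(h,1)$. We have $d(jf)=f\,dj-jhf\,du$. Both $f\,dj$ and $jhf\,du$ are nonnegative measures, and their masses agree because $jf$ vanishes at $\pm\infty$. So $jf$ has total variation at most $2\int jhf$. Writing $-f'=jf+(h-j)f$, we get for $w\in[0,1]$
\[
\int|f'(u)-f'(u-w)|\,du\le2w\int jhf+2\int(h-j)f .
\]
Also $f(u-1)-f(u)+f'(u)=\int_0^1\{f'(u)-f'(u-w)\}\,dw$. Therefore
\[
\int|f(u-1)-f(u)+f'(u)|\,du\le\int\{jh+2(h-j)\}f .
\]
Integrate over the lines, and recall that $v_s\cdot\nabla\psi$ has the same law under $q$ as $h_s$ has under $\bar\mu$. This gives
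\[
\TV(Q_s,Q)\le\int\big(\tfrac12j_sh_s+h_s-j_s\big)\,d\bar\mu,\qquad j_s=h_s\ \text{ or }\ j_s=\min(h_s,1).
\]
The first choice gives $\chi_s^2/2$. For the second, put $y=\sqrt{1+h_s}$. If $h_s\le1$, the integrand is $(y+1)^2(y-1)^2/2\le4(y-1)^2$. If $h_s>1$, it is $(3y^2-5)/2$, which is at most $4(y-1)^2$ because $5y^2-16y+13$ has negative discriminant. The last claim follows since $H_s^2$ is at most the Kullback--Leibler divergence of $\mu_s$ from $\bar\mu$.
\end{proof}

The recoding makes each group density equal to the first order Taylor expansion of a shift of one common density. Orthogonalization removes the shift and leaves only the remainder, which convexity controls in every dimension. For comparison, Pinsker's inequality bounds the disparity of the unprocessed data by $\sqrt{I(S;A)/2}$.

\subsection{Obstructions for Three or More Groups}
The remainder cannot be removed in general, because translations commute. Given a recoding and shifts, let $T_s$ denote translation of measures by $w_s=v_s-v_0$. For every $Q$,
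\begin{equation}\label{eq:eps}
\varepsilon_s:=\TV(\nu_s,T_s\nu_0)=\TV(Q_s,Q_0)\le\TV(Q_s,Q)+\TV(Q_0,Q).
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $K\ge3$ and $d\ge1$.
\begin{enumerate}
\item Suppose $\mu_1=(1+\theta g)\mu_0$ and $\mu_2=(1+tg)\mu_0$, where $g$ takes the values $\pm1$, $\int g\,d\mu_0=0$ and $0<\theta<t\le1/2$. Then all recodings and shifts satisfy
\begin{equation}\label{eq:key}
\Big(\frac{t-\theta}{1+\theta}\Big)^2\le(2+6t)\,\varepsilon_2+\frac{10t}{\theta}\,\varepsilon_1 .
\end{equation}
\item There is an absolute constant $C$ such that, with suprema over all $K$-group populations on $\R^d$ having $\phi^2\le\eta$,
\[
\frac\eta2\,(1-C\eta^{1/3})\le\sup R\le\sup R_O\le\frac\eta2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We construct a translation invariant functional of two measures and apply $T_1$ to the pair $(\nu_0,T_2\nu_0)$. Put $c=(1-\theta)/(1+\theta)$, $y_0=1-t$ and $y_1=c(1+t)$, so that $y_1-y_0=2(t-\theta)/(1+\theta)\in(0,2t)$. Define
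\[
\Gamma(\omega)=\int_0^\omega(y_1-y)\,\mathbf 1\{y_0<y<y_1\}\,dy .
\]
This function is nondecreasing and $2t$-Lipschitz, with $\Gamma(1-t)=0$ and $\Gamma(1+t)=\max\Gamma=(y_1-y_0)^2/2$. On $[c\omega,\omega]$ its derivative is at most $(y_1-c\omega)_+\le(1+t-\omega)_+$. Since $(1+\theta)(1-c)=2\theta$, it follows that
\begin{equation}\label{eq:gamma}
(1+\theta)\{\Gamma(\omega)-\Gamma(c\omega)\}\le2\theta(1+t)(1+t-\omega)_+ .
\end{equation}
Let $F(x,y)=x\Gamma(y/x)$ and $F(0,y)=0$. For finite measures $\alpha,\beta$ dominated by $\rho$, set
\[
J(\alpha,\beta)=\int F\Big(\frac{d\alpha}{d\rho},\frac{d\beta}{d\rho}\Big)d\rho .
\]
By homogeneity $J$ does not depend on $\rho$, so it is unchanged when both measures are translated by the same vector. Almost everywhere, $0\le\partial_yF\le2t$ and $|\partial_xF|=|\Gamma(\omega)-\omega\Gamma'(\omega)|\le3t$, where $\omega=y/x$. Hence $J$ is nondecreasing in $\beta$ and
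\[
|J(\alpha,\beta)-J(\alpha',\beta')|\le3t\|\alpha-\alpha'\|+2t\|\beta-\beta'\| .
\]

Write $\nu=\nu_0$ and $G=g\circ\Psi$. By \eqref{eq:lr}, $\nu_1=(1+\theta G)\nu$ and $\nu_2=(1+tG)\nu$. Now let $\omega$ be the density with respect to $\nu$ of the absolutely continuous part of $T_2\nu$. Then
\begin{equation}\label{eq:omega}
\int(1+tG-\omega)_+\,d\nu=\varepsilon_2,\qquad\int|1+tG-\omega|\,d\nu\le2\varepsilon_2 .
\end{equation}
We use $T_1T_2=T_2T_1$, then $\|T_1\nu-\nu_1\|=2\varepsilon_1$, and then $\nu_1\ge(1-\theta)\nu$:
\begin{align*}
\int\Gamma(\omega)\,d\nu&=J(\nu,T_2\nu)=J(T_1\nu,T_2T_1\nu)\\
&\ge J(\nu_1,T_2\nu_1)-10t\varepsilon_1\\
&\ge J(\nu_1,(1-\theta)T_2\nu)-10t\varepsilon_1\\
&=(1-\theta)\int_{G=-1}\Gamma(\omega)\,d\nu+(1+\theta)\int_{G=1}\Gamma(c\omega)\,d\nu-10t\varepsilon_1 .
\end{align*}
Rearranging and applying \eqref{eq:gamma} and \eqref{eq:omega} gives
\[
\theta\int G\,\Gamma(\omega)\,d\nu\le2\theta(1+t)\varepsilon_2+10t\varepsilon_1 .
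\]
On the other hand, $\nu(G=1)=1/2$, so \eqref{eq:omega} and the Lipschitz bound give
\[
\int G\,\Gamma(\omega)\,d\nu\ge\int G\,\Gamma(1+tG)\,d\nu-4t\varepsilon_2=\Big(\frac{t-\theta}{1+\theta}\Big)^2-4t\varepsilon_2 .
\]
The last two displays prove \eqref{eq:key}.

In the second statement, the upper bound is Theorem \ref{thm:upper}. For the lower bound take $\theta=t^2$, $\pi_1=1/4$ and $\pi_2=t/20$, and give all other groups the law $\mu_0$. Their total weight exceeds $\pi_1+\pi_2$. Given $Z$, $v$ and $Q$, relabel these other groups so that group $0$ has the smallest $\TV(Q_s,Q)$ among them. By \eqref{eq:eps} and \eqref{eq:key},
\[
\sum_s\pi_s\TV(Q_s,Q)\ge\pi_1\varepsilon_1+\pi_2\varepsilon_2=\pi_2\Big(\varepsilon_2+\frac{5t}{\theta}\varepsilon_1\Big)\ge\frac{t^3}{40}\cdot\frac{(1-t)^2}{(1+t^2)^2(1+3t)} .
\]
So the right side is a lower bound on $R$. With $\bar t=\pi_1\theta+\pi_2t\le t$ we have
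\[
\phi^2=\frac{\pi_1\theta^2+\pi_2t^2-\bar t^{\,2}}{1-\bar t^{\,2}}\le\frac{t^3}{20}\cdot\frac{1+5t}{1-t^2}.
\]
For small $\eta$, choose $t$ so that the last expression equals $\eta$. Then $t\le(20\eta)^{1/3}$ and $R\ge(1-O(t))\eta/2$. Enlarging $C$ covers all other $\eta$.
\end{proof}

The small group is needed only for the constant. With three groups of equal size and $\theta=t/2$, inequality \eqref{eq:key} gives $R\ge t^2/750$, while $\phi^2\le t^2/5$.

We now show that $R>0$ is the generic case. Let $\Lambda(a)\in\R^{K-1}$ have coordinates $\log(d\mu_s/d\mu_0)(a)$, $s\ge1$, chosen finite everywhere. Let $\Pi$ be the law of $\Lambda(A)$ in group $0$.

\begin{assumption}[Rigidity]\label{as:rigid}
If $x^0,\dots,x^{K-1}$ lie in the support of $\Pi$ and the matrix $(x^s_r-x^0_r)_{r,s\ge1}$ is symmetric, then $x^0=\dots=x^{K-1}$.
\end{assumption}

For two distinct groups the condition never holds, since a $1\times1$ matrix is symmetric. A similar contrast between one and several commuting shifts is known in the problem of extending local laws to stationary random fields \citep{goldstein}.

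\begin{theorem}\label{thm:rigid}
Let $K\ge3$.
\begin{enumerate}
\item If Condition \ref{as:rigid} holds and the $\mu_s$ are not all equal, then $R>0$.
\item Fix the weights $\pi_s$ and the set on which the densities are positive. The populations with $R>0$ form an open dense set in total variation.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $R=0$. By \eqref{eq:eps} there is a sequence of recodings and shifts along which $\varepsilon=\max_s\varepsilon_s\to0$. Write $\nu=\nu_0$ and $\ell_s=\exp(\Lambda_s\circ\Psi)$, so that $\nu_s=\ell_s\nu$. Draw $Z\sim\nu$ and put $X^s=\Lambda(\Psi(Z-w_s))$ for $s\ge0$. Then $X^0\sim\Pi$, and for $s\ge1$ and $0\le f\le1$,
\begin{equation}\label{eq:tilt}
\Big|\E\big\{e^{X^0_s}f(X^s)\big\}-\int f\,d\Pi\Big|\le\varepsilon .
\end{equation}
Consequently $\p(|X^s|>M)\le\Pi(e^{x_s}<\delta)+\{\Pi(|x|>M)+\varepsilon\}/\delta$ for all $M,\delta>0$. The vectors $(X^0,\dots,X^{K-1})$ are therefore tight along the sequence.

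Fix $r,s\ge1$, and let $E_M$ be the set where both $\ell_r(\cdot-w_s)$ and $\ell_s(\cdot-w_r)$ are at most $M$. The measure $T_sT_r\nu$ is within $2\varepsilon$ in norm of $T_s(\ell_r\nu)=\ell_r(\cdot-w_s)T_s\nu$. On $E_M$ this is within $2M\varepsilon$ of $\ell_r(\cdot-w_s)\ell_s\nu$. The same holds with $r$ and $s$ exchanged, and $T_sT_r=T_rT_s$. Thus
\[
\E\Big[\mathbf 1\{Z\in E_M\}\,\big|e^{X^0_s+X^s_r}-e^{X^0_r+X^r_s}\big|\Big]\le4(1+M)\varepsilon .
\]
By tightness, the difference of the exponentials tends to zero in probability. Pass to a weak limit along a subsequence. In the limit, $(X^s_r-X^0_r)_{r,s}$ is symmetric almost surely. Also \eqref{eq:tilt} holds with $\varepsilon=0$: for continuous $f$ because $e^{X^0_s}$ has a fixed integrable law, and then for all Borel $f$. Since $e^{X^0_s}>0$, each $X^s$ lies in the support of $\Pi$. Condition \ref{as:rigid} now gives $X^s=X^0$, and \eqref{eq:tilt} forces $e^{x_s}=1$ for $\Pi$-almost all $x$. So $\mu_s=\mu_0$ for all $s$, which proves the first statement.

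The populations in the second statement all have the same recodings, and a recoding cannot increase total variation. Hence $|R-R'|\le\sum_s\pi_s\TV(\mu_s,\mu_s')$ for any two of them, and $\{R>0\}$ is open. For density, approximate each $d\mu_s/d\mu_0$ by its conditional expectation on a fine finite partition into at least two cells of positive mass. Let $x_{is}$ be the logarithm of its value on cell $i$. Consider the inequalities
\[
x_{jr}-x_{ir}\ne x_{ls}-x_{is}\qquad(r\ne s;\ i,j,l\text{ not all equal}).
\]
They exclude finitely many hyperplanes, so they hold after an arbitrarily small perturbation. Renormalizing the $\mu_s$ adds a constant to each column of $(x_{is})$ and preserves them. Since $K-1\ge2$, they imply both hypotheses of the first statement.
\end{proof}

\subsection{Smooth Recodings}
Algorithm \ref{alg} is randomized, may be discontinuous, and changes the dimension. We show that under mild conditions none of this is needed, and that the group means are then as good as any other shifts.

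We use two published results. Any two smooth positive probability densities on $\R^d$ are related by a smooth diffeomorphism \citep{greene}, so each is the image of the uniform law on $(0,1)^d$ under one. For $d\ge2$, every measure preserving Borel map of the unit cube is an $L^1$ limit of smooth measure preserving diffeomorphisms of the cube \citep{brenier}.

\begin{theorem}\label{thm:smooth}
Let $d\ge2$, and let the group densities be smooth, positive on $\R^d$ and linearly independent. For every $\epsilon>0$ there is a smooth diffeomorphism $\Phi$ of $\R^d$ such that $\Phi(A)$ is integrable and its group means $m$ satisfy
\[
\Delta(\Phi(A),m)\le R+\epsilon\le\phi^2/2+\epsilon .
\]
In particular $R_O=R$.
\end{theorem}

\begin{proof}
Fix a recoding $Z\in\R^D$, shifts $v_s$ and a law $Q$. We modify them in three steps. Each step increases every $\TV(Q_s,Q)$ by an arbitrarily small amount.

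First we return to dimension $d$ by averaging over a large box. Let $N=(N_0,\dots,N_{K-1})$ be uniform on $\{1,\dots,M\}^K$ and independent of everything else. The variable $W=Z-\sum_rN_rv_r$ has no atoms. So there is a Borel map $\iota:\R^D\to(0,1)^d$ such that $\iota(W)$ is uniform under the pooled law and determines $W$ almost surely. With $\mathbf e=(1,0,\dots,0)\in\R^d$, set
\[
\Xi(n,z)=\iota\Big(z-\sum_rn_rv_r\Big)+\Big(\sum_rn_rM^r\Big)\mathbf e,\qquad Z_1=\Xi(N,Z).
\]
Then $Z_1$ is bounded, has a density, and determines $(N,W)$ and hence $A$. If $e_s$ is the $s$th unit vector of $\mathbb Z^K$, then $Z_1-M^s\mathbf e=\Xi(N-e_s,Z-v_s)$. The laws of $N-e_s$ and $N$ are at distance $1/M$. So in group $s$ the law of $Z_1-M^s\mathbf e$ is within $\TV(Q_s,Q)+1/M$ of the law of $\Xi(N,U)$, where $U\sim Q$ is independent of $N$.

Second, we make the means match the shifts. By linear independence there is a finite partition $(C_i)$ of $\R^d$ for which $(\mu_s(C_i))_{s,i}$ has rank $K$. Solve
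\[
\sum_i\mu_s(C_i)\,y_i=M^s\mathbf e-\E(Z_1|S=s),\qquad s=0,\dots,K-1,
\]
and perturb the $y_i\in\R^d$ slightly to make them distinct and nonzero. Toss an independent coin with success probability $\gamma$. Let $Z_2=Z_1+y_i/\gamma$ if it succeeds and $A\in C_i$, and let $Z_2=Z_1$ if it fails. For small $\gamma$ these translates of the range of $Z_1$ are disjoint, so $Z_2$ is a bounded recoding with a density. Its group laws are within $\gamma$ of those of $Z_1$. Its group means do not depend on $\gamma$ and are as close to $M^s\mathbf e$ as we wish. By the $L^1$ continuity of translation, applied to the densities of $Z_1$, the centered group laws of $Z_2$ are arbitrarily close to those of $Z_1-M^s\mathbf e$.

Third, we smooth. Let $\rho$ be the pooled density of $Z_2$ and $\Psi$ its decoder, and let $L_s=1+h_s$, which is continuous and at most $1/\pi_s$. The group densities of $Z_2$ are $(L_s\circ\Psi)\rho$. Choose smooth positive probability densities $\rho_n$ with $\int(1+|z|)|\rho_n-\rho|\to0$. Partition $\R^d$ into finitely many sets $B_i$ on which every $L_s$ varies by at most $1/n$. The set $\Psi^{-1}(B_i)$ has $\rho$-mass $\bar\mu(B_i)$. By reassigning a set of $\rho_n$-mass at most $\|\rho_n-\rho\|_1$, we obtain a partition $(D_i)$ with $\rho_n(D_i)=\bar\mu(B_i)$. Let $\Theta$ be a Borel map that sends $\rho_n|_{D_i}$ to $\bar\mu|_{B_i}$ for every $i$. Then
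\[
\int|L_s\circ\Theta-L_s\circ\Psi|\,\rho_n\le1/n+\|\rho_n-\rho\|_1/\pi_s .
\]
By the two cited results, $\Theta$ is a limit in $\rho_n$-measure of smooth diffeomorphisms of $\R^d$ that send $\rho_n$ to $\bar\mu$. As the $L_s$ are bounded and continuous, one of these, $\Theta_n$, satisfies the same bounds with $2/n$ in place of $1/n$. Put $\Phi_n=\Theta_n^{-1}$. The group densities $(L_s\circ\Theta_n)\rho_n$ of $\Phi_n(A)$ converge in $L^1$ to those of $Z_2$. They are bounded by $\rho_n/\pi_s$, so the group means converge too. The centered group laws therefore converge in total variation.
\end{proof}

These recodings are deterministic, so Proposition \ref{prop:cf} applies to them. It gives a compatible SCM in which the average pairwise CF-metric of every learner is at most $\phi^2+3\epsilon$. The constant in Theorem \ref{thm:sharp} remains optimal for the populations of Theorem \ref{thm:smooth}. They are dense among those with positive densities on $\R^d$, and for fixed weights both $R$ and $\phi^2$ are continuous in total variation.

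\section{Worked Examples}
We first compute the gain from recoding in closed form.

\begin{example}
Let $\bar\mu$ be standard normal. Let $g(a)=1$ if $|a|$ exceeds the median of $|A|$, and $g(a)=-1$ otherwise. Take $\mu_s=(1+t_sg)\bar\mu$ with $|t_s|<1$ and $\sum_s\pi_st_s=0$. The groups differ in spread but have the same mean.
\end{example}

Orthogonalization of $A$ changes nothing, and group $s$ stays at distance $|t_s|/2$ from $\bar\mu$. For two groups of equal size the residual disparity is $\phi/2$. In Algorithm \ref{alg} we have $b=g$ and $e^{-\psi(x)}=e^{-|x|}/2$. For $t=|t_s|$, the density $(1+t\,\mathrm{sign}\,x)e^{-|x|}/2$ exceeds $e^{-|x-t|}/2$ exactly when $0<x<\{t+\log(1+t)\}/2$. Integrating the difference gives
\[
\TV(Q_s,Q)=\tfrac12\big(\sqrt{1+t}-e^{-t/2}\big)^2 .
\]
At $t=0.1$ the distance falls from $0.05$ to about $0.0048$, however many groups there are.

\begin{example}
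Return to Example \ref{ex:income} with $K$ groups, and put $\vartheta_s=(\lambda_s/\sigma_s^2,\,-1/(2\sigma_s^2))$. If the $\vartheta_s$ lie neither on a parabola nor on a pair of parallel lines, then $R>0$.
\end{example}

To verify Condition \ref{as:rigid}, let $\delta_s=\vartheta_s-\vartheta_0$ and $\tau(u)=(u,u^2)$. Up to an additive constant, $\Lambda_s(a)=\delta_s\cdot\tau(\log a)$. The matrix $P$ with rows $\delta_1,\dots,\delta_{K-1}$ has rank two, so the range of $\Lambda$ is closed and contains the support of $\Pi$. Take points $x^s=\Lambda(e^{u_s})$, and let $N$ have rows $\tau(u_s)-\tau(u_0)$. Symmetry means $NP^\top=PN^\top$, which gives $N=PB$ for a $2\times2$ matrix $B$. If $\beta_1,\beta_2$ are its columns, then $u_s=u_0+\beta_1\cdot\delta_s$ and $u_s^2=u_0^2+\beta_2\cdot\delta_s$. Hence
\[
(\beta_1\cdot\delta_s)^2+(2u_0\beta_1-\beta_2)\cdot\delta_s=0,\qquad s=0,\dots,K-1 .
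\]
If $\beta_1\ne0$, this places the $\vartheta_s$ on a parabola or on at most two parallel lines. So $\beta_1=0$ and all $u_s$ are equal, and Theorem \ref{thm:rigid} applies.

Almost every set of five points lies on a unique conic, and that conic is an ellipse or a hyperbola. So for almost every choice of five or more log-normal groups, no recoding of income brings orthogonalization arbitrarily close to fairness for all learners. Marginal distribution mapping is exact for the same groups.

\section{Discussion}
For two groups, the gap between the two procedures of \citet{chen} is a matter of coordinates. From three groups on it is a property of the population. The gap is of second order in the dependence between $S$ and $A$, and its worst case is $(1/2+o(1))\phi^2$ as $\phi\to0$. The lower bounds hold for recodings of every dimension. They therefore apply to any lossless embedding in which a multi-valued attribute is meant to act by adding one vector per value.

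Our results are at the population level. The recodings depend on the group laws, and we have not studied the cost of estimating them. The diffeomorphisms of Theorem \ref{thm:smooth} may have large derivatives, and the best disparity under a Lipschitz constraint remains open. Finally, observational data cannot confirm that the compatible SCM of Proposition \ref{prop:cf} is the true one. The lower bounds and the bounds on demographic disparity do not depend on that choice.

\begin{thebibliography}{}
\bibitem[Awan and Dong, 2022]{awandong}
Awan, J. and Dong, J. (2022). Log-concave and multivariate canonical noise distributions for differential privacy. In {\em Advances in Neural Information Processing Systems}. arXiv:2206.04572.

\bibitem[Awan and Vadhan, 2023]{awanvadhan}
Awan, J. and Vadhan, S. (2023). Canonical noise distributions and private hypothesis tests. {\em Annals of Statistics}, 51(2):547--572.

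\bibitem[Belrose et~al., 2023]{belrose}
Belrose, N., Schneider-Joseph, D., Ravfogel, S., Cotterell, R., Raff, E., and Biderman, S. (2023). LEACE: Perfect linear concept erasure in closed form. In {\em Advances in Neural Information Processing Systems}. arXiv:2306.03819.

\bibitem[Brenier and Gangbo, 2003]{brenier}
Brenier, Y. and Gangbo, W. (2003). $L^p$ approximation of maps by diffeomorphisms. {\em Calculus of Variations and Partial Differential Equations}, 16:147--164.

\bibitem[Chen et~al., 2022]{chen}
Chen, H., Lu, W., Song, R., and Ghosh, P. (2022). On learning and testing of counterfactual fairness through data preprocessing. arXiv:2202.12440.

\bibitem[Cordero-Erausquin and Klartag, 2015]{cek}
Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. {\em Journal of Functional Analysis}, 268(12):3834--3866. arXiv:1304.0630.

\bibitem[Ercan, 2026]{ercan}
Ercan, E. (2026). Vector balancing in convex order. arXiv:2609.38228.

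\bibitem[Fathi, 2019]{fathi}
Fathi, M. (2019). Stein kernels and moment maps. {\em Annals of Probability}, 47(4):2172--2185.

\bibitem[Goldstein et~al., 2017]{goldstein}
Goldstein, S., Kuna, T., Lebowitz, J.~L., and Speer, E.~R. (2017). Translation invariant extensions of finite volume measures. {\em Journal of Statistical Physics}, 166:765--782.

\bibitem[Greene and Shiohama, 1979]{greene}
Greene, R.~E. and Shiohama, K. (1979). Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. {\em Transactions of the American Mathematical Society}, 255:403--414.

\bibitem[H\'ajek and \v{S}id\'ak, 1967]{hajek}
H\'ajek, J. and \v{S}id\'ak, Z. (1967). {\em Theory of Rank Tests}. Academic Press.

\bibitem[Johndrow and Lum, 2019]{johndrow}
Johndrow, J.~E. and Lum, K. (2019). An algorithm for removing sensitive information: Application to race-independent recidivism prediction. {\em Annals of Applied Statistics}, 13(1):189--220.

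\bibitem[Kusner et~al., 2017]{kusner}
Kusner, M.~J., Loftus, J., Russell, C., and Silva, R. (2017). Counterfactual fairness. In {\em Advances in Neural Information Processing Systems}, pages 4066--4076.

\bibitem[R\"uschendorf, 2009]{ruschendorf}
R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. {\em Journal of Statistical Planning and Inference}, 139(11):3921--3927.

\bibitem[Saillenfest, 2026]{saillenfest}
Saillenfest, A. (2026). MUtE: A dual framework for concept erasure and counterfactual interventions. arXiv:2609.11253.

\bibitem[Torgersen, 1972]{torgersen}
Torgersen, E.~N. (1972). Comparison of translation experiments. {\em Annals of Mathematical Statistics}, 43(5):1383--1399.

\bibitem[Wang et~al., 2019]{wang}
Wang, Y., Sridhar, D., and Blei, D.~M. (2019). Equal opportunity and affirmative action via counterfactual predictions. arXiv:1905.10870.

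\bibitem[Zhang et~al., 2026]{zhang}
Zhang, J., Wang, J., Piette, J.~D., Zeng, D., Shi, C., and Wu, Z. (2026). A distribution mapping approach to counterfactually fair reinforcement learning. arXiv:2608.08743.
\end{thebibliography}

\end{document}
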